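# SHARP STABILITY OF CONDENSATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two people who organize the same observations almost equally well need not use quite the same concepts. We ask how far apart they can be. In Eisenstat's theory of condensation [2], a concept is a latent variable $Y_C$ attached to the set $C$ of observations that may depend on it. We call $C$ its *scope*. His main theorem [2, Theorem 3.11] says that if two systems of latent variables $Y$ and $Z$ both have perfect scores, then each $Y_A$ is a function of the $Z_C$ with $C\supseteq A$, and conversely.

We keep his assumption that the latent entropies have a finite sum, but allow the two scores to miss perfection by $\alpha$ and $\beta$ bits, respectively, on every set of observations. For every set $A$ of observations and all integers $0\le k<l$, we prove that

$$H\big(Y_C: |C\cap A|\ge l \ \big|\ Z_C: |C\cap A|>k\big)\le \frac{l}{l-k}\big(e\alpha+(e-1)\beta\big). \tag{1.1}$$

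So, once a fixed proportion of slack in scope is allowed, all the concepts above a given level of generality can be translated together. The total error does not depend on the number of concepts or of observations. For finite $A$ we find the exact worst-case error, for all values of the parameters (Theorems 3.6 and 4.4). For finitely many observations we also find the exact worst-case error in recovering the concepts above one scope from any upward-closed family of scopes containing it (Theorems 3.4 and 4.3). The zero-error case gives back Eisenstat's theorem. Finally, some restriction on the families being compared is necessary: for arbitrary upward-closed families on $n$ observations, the worst-case loss is a factor $2^{\Theta(n)}$ (Proposition 5.1 and Theorem 5.3).

The closest earlier work is an expanded version [3] of Eisenstat's paper. It proves an approximate comparison for the concepts above one scope by repeatedly intersecting families of latents, with an error term for each intersection. The number of terms grows with the scope even when proportional slack is allowed, as we explain after Theorem 3.4. Wentworth and Lorell [14] prove an approximate comparison for a single shared latent. Steudel and Ay [13] bound the information carried by common ancestors in an exact Bayesian network, and their Corollary 8 is essentially the finite, exactly Markov case of our Theorem 3.4. Our upper bounds combine an approximate form of their argument with Shearer's inequality [1, 7], which lets us treat many incomparable scopes at once. The exponential example uses Razborov's rank method [9], as developed in [8, 10].

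## 2. Set-up

We first recall the objects of [2], and then introduce two ways of measuring how far a model is from perfect. Entropies are in bits, and $\operatorname{MI}$ denotes mutual information.

**Definition 2.1.** A *random variable model* consists of a standard Borel probability space $\Omega$ and random variables $(X_i)_{i\in I}$ on it, with $I$ countable and with standard Borel ranges. Let $\mathcal P^+I$ be the collection of nonempty subsets of $I$. An associated *latent variable model* $\mathcal L$ consists of a standard Borel probability space $\Lambda$, a probability-preserving map $\Lambda\to\Omega$, and random variables $(Y_C)_{C\in\mathcal P^+I}$ on $\Lambda$, at most countably many of them nonconstant. Each $X_i$ must be almost everywhere a function of $(Y_C:i\in C)$.

As in [2, Section 3], we assume throughout that

$$\sum_C H(Y_C)<\infty. \tag{2.1}$$

For $\mathcal F\subseteq\mathcal P^+I$, write $Y_{\mathcal F}=(Y_C:C\in\mathcal F)$. The variables $Y_{\supseteq A}$, $Y_{\supsetneq A}$ and $Y_{\cap A}$ collect the latents whose scopes respectively contain, strictly contain, and meet $A$. We write $\mathcal F[B]$ for the members of $\mathcal F$ that meet $B$. A family is *upward closed* if it contains every superset of each of its members.

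**Definition 2.2.** The *conditioned score* of $\mathcal L$ at $B\subseteq I$ is

$$\chi_{\mathcal L}(B)=\sum_{C\cap B\ne\emptyset}H(Y_C\mid Y_{\supsetneq C}). \tag{2.2}$$

The *excess at $B$*, the *excess*, and the *Markov defect* of $\mathcal L$ are

$$\delta_{\mathcal L}(B)=\chi_{\mathcal L}(B)-H(X_B),\qquad \varepsilon(\mathcal L)=\sup_{B\subseteq I}\delta_{\mathcal L}(B),\qquad \kappa(\mathcal L)=\chi_{\mathcal L}(I)-H(Y_{\mathcal P^+I}). \tag{2.3}$$

Thus $\mathcal L$ is a *perfect condensation* in the sense of [2] when $\delta_{\mathcal L}$ vanishes identically.

From now on, $\mathcal L_1$ and $\mathcal L_2$ are latent variable models for the same random variable model, with latents $Y$ and $Z$. We pull both back to an *amalgamation*, that is, a common extension of their probability spaces on which the two maps to $\Omega$ agree. One exists by [2, Lemma 3.10], and our upper bounds hold on every amalgamation.

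**Remark 2.3.** Assumption (2.1) lets us reduce inequalities among the latents to the case in which finitely many are nonconstant. Enumerate the nonconstant latents, and replace all but the first $r$ by constants. This changes each joint or conditional entropy of families of latents by at most the sum of the deleted entropies, which tends to zero. Sums of the terms $H(Y_C\mid Y_{\supsetneq C})$ then converge as well, since these terms are dominated by $H(Y_C)$. The same holds for $Z$.

**Proposition 2.4.** *If $\mathcal G$ is upward closed, then*

$$H(Y_{\mathcal G})\le\sum_{C\in\mathcal G}H(Y_C\mid Y_{\supsetneq C}). \tag{2.4}$$

*Consequently,*

$$H(Y_{\cap B}\mid X_B)\le\delta_{\mathcal L}(B)\le\varepsilon(\mathcal L),\qquad 0\le\kappa(\mathcal L)\le\varepsilon(\mathcal L). \tag{2.5}$$

*Proof.* Reduce to finitely many latents, list their scopes with supersets before subsets, and apply the chain rule. This gives (2.4). Since $X_B$ is a function of $Y_{\cap B}$,

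$$\delta_{\mathcal L}(B)=\big(\chi_{\mathcal L}(B)-H(Y_{\cap B})\big)+H(Y_{\cap B}\mid X_B).$$

Both summands are nonnegative, and at $B=I$ the first is $\kappa(\mathcal L)$. ∎

## 3. Approximate condensation

What correspondence should we expect when the excesses are small? An example shows that insisting on the original scopes can be expensive.

**Example 3.1.** Let $I=\{1,\dots,n\}$ with $n\ge2$. Let $W_1,\dots,W_n$ be independent fair bits, and let $X_i$ consist of all of them except $W_i$. Put $Y_I=(W_1,\dots,W_n)$ and $Z_{I\setminus\{i\}}=W_i$, with all other latents constant. Then $\varepsilon(\mathcal L_1)=1$ and $\varepsilon(\mathcal L_2)=0$, but $H(Y_I\mid Z_{\supseteq I})=n$.

Here the information is all present in the second model, at scopes just one element smaller. This suggests comparing a family of scopes $\mathcal F$ with a somewhat larger family $\mathcal G$. The next lemma does this whenever a random set of observations can tell members of $\mathcal F$ from nonmembers of $\mathcal G$. The random set serves only to average inequalities: entropies are computed for each fixed value of it.

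**Lemma 3.2.** *Let $\mathcal F,\mathcal G\subseteq\mathcal P^+I$, with $\mathcal G$ upward closed, and let $0\le a<b\le1$. Suppose that a random set $\mathbf B\subseteq I$ meets each member of $\mathcal F$ with probability at least $b$, and each nonmember of $\mathcal G$ with probability at most $a$. Then*

$$(b-a)\,H(Y_{\mathcal F}\mid Z_{\mathcal G})\le \mathbb E\,H(Y_{\mathcal F[\mathbf B]}\mid X_{\mathbf B})+a\,\kappa(\mathcal L_2)\le\varepsilon(\mathcal L_1)+a\,\varepsilon(\mathcal L_2). \tag{3.1}$$

*Proof.* The second inequality follows from (2.5). Since $X_B$ is a function of $Z_{\cap B}$, it suffices to prove the first with $Z_{\cap\mathbf B}$ in place of $X_{\mathbf B}$. By Remark 2.3, we may then assume that finitely many latents are nonconstant, and ignore the others.

Put $W=Y_{\mathcal F}$ and $h=H(W\mid Z_{\mathcal G})$. For each fixed $B$,

$$\begin{aligned}H(Y_{\mathcal F[B]}\mid Z_{\mathcal G})&=H(Y_{\mathcal F[B]}\mid Z_{\mathcal G},Z_{\cap B})+\operatorname{MI}(Y_{\mathcal F[B]};Z_{\cap B}\mid Z_{\mathcal G})\\&\le H(Y_{\mathcal F[B]}\mid Z_{\cap B})+\operatorname{MI}(W;Z_{\cap B}\mid Z_{\mathcal G}).\end{aligned} \tag{3.2}$$

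We bound the left side from below by Shearer's argument. List $\mathcal F$ as $C_1,C_2,\dots$. The chain rule gives

$$H(Y_{\mathcal F[B]}\mid Z_{\mathcal G})\ge\sum_{j:\,C_j\cap B\ne\emptyset}H(Y_{C_j}\mid Z_{\mathcal G},Y_{C_1},\dots,Y_{C_{j-1}}).$$

The terms on the right are nonnegative, and their sum over all $j$ is $h$. Hence

$$\mathbb E\,H(Y_{\mathcal F[\mathbf B]}\mid Z_{\mathcal G})\ge bh. \tag{3.3}$$

Next, list the scopes outside $\mathcal G$ as $D_1,D_2,\dots$, with supersets before subsets, and define

$$t_j=H(Z_{D_j}\mid Z_{\supsetneq D_j})-H(Z_{D_j}\mid W,Z_{\mathcal G},Z_{D_1},\dots,Z_{D_{j-1}}).$$

Every strict superset of $D_j$ belongs to $\mathcal G$ or occurs earlier, so $t_j\ge0$. If $D_j$ meets $B$, so do its supersets. The chain rule therefore gives

$$\begin{aligned}H(Z_{\cap B}\mid Z_{\mathcal G})&\le\sum_{j:\,D_j\cap B\ne\emptyset}H(Z_{D_j}\mid Z_{\supsetneq D_j}),\\ H(Z_{\cap B}\mid W,Z_{\mathcal G})&\ge\sum_{j:\,D_j\cap B\ne\emptyset}H(Z_{D_j}\mid W,Z_{\mathcal G},Z_{D_1},\dots,Z_{D_{j-1}}).\end{aligned}$$

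Subtracting and averaging,

$$\mathbb E\operatorname{MI}(W;Z_{\cap\mathbf B}\mid Z_{\mathcal G})\le a\sum_jt_j. \tag{3.4}$$

Write $Z$ for the whole family of latents of $\mathcal L_2$. By the chain rule and (2.4),

$$\begin{aligned}\sum_jt_j&\le\chi_{\mathcal L_2}(I)-H(Z_{\mathcal G})-H(Z\mid W,Z_{\mathcal G})\\&=\kappa(\mathcal L_2)+\operatorname{MI}(W;Z\mid Z_{\mathcal G})\le\kappa(\mathcal L_2)+h.\end{aligned} \tag{3.5}$$

Combining (3.2)–(3.5), we obtain $bh\le\mathbb E\,H(Y_{\mathcal F[\mathbf B]}\mid Z_{\cap\mathbf B})+a\kappa(\mathcal L_2)+ah$. ∎

We first apply this to the latents above one scope $A$. The best choice of $\mathbf B$ is then given by a linear program.

**Definition 3.3.** Let $\mathcal G$ be upward closed, with $A\in\mathcal G$. A *fractional cover* for $(A,\mathcal G)$ is a family of nonnegative weights $(w_B)_{B\in\mathcal P^+A}$, with finite sum $|w|$, such that

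$$\sum_{B\cap D=\emptyset}w_B\ge1 \tag{3.6}$$

for every $D\subseteq A$ with $D\notin\mathcal G$. This includes $D=\emptyset$, so $|w|\ge1$.

**Theorem 3.4.** *Let $\mathcal G$ be upward closed, with $A\in\mathcal G$. For every fractional cover $w$,*

$$H(Y_{\supseteq A}\mid Z_{\mathcal G})\le\sum_Bw_B\,H(Y_{\supseteq A}\mid X_B)+(|w|-1)\,\kappa(\mathcal L_2). \tag{3.7}$$

*Proof.* Let $\mathbf B$ equal $B$ with probability $w_B/|w|$. It always meets every superset of $A$. If $C\notin\mathcal G$, then $C\cap A\notin\mathcal G$, so $\mathbf B$ misses $C$ with probability at least $1/|w|$. Apply Lemma 3.2 with $b=1$ and $a=1-1/|w|$. ∎

The inequality in [3] corresponds to covers with weights in $\{0,1\}$. It has one term $H(Y_{\supseteq A}\mid X_B)$ for each set in the cover, and $|w|-1$ conditional mutual informations where we have copies of $\kappa(\mathcal L_2)$. To see the difference, take $|A|=n$ and $\mathcal G=\{C:|C\cap A|>k\}$. An integral cover needs at least $k+1$ sets, since otherwise choosing a point from each violates (3.6). Equal weights on singletons give a fractional cover of weight $n/(n-k)$. For $k=0.9n$, this is $10$.

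**Corollary 3.5** (Eisenstat). *If $\mathcal L_1$ and $\mathcal L_2$ are perfect, then for every $A\in\mathcal P^+I$, finite or infinite, $Y_A$ is almost everywhere a function of $Z_{\supseteq A}$, and $Z_A$ of $Y_{\supseteq A}$.*

*Proof.* Choose a probability measure $m$ on $A$ with full support. For $0<\eta\le1$, the weights $w_{\{i\}}=m(i)/\eta$ form a fractional cover for $\mathcal G_\eta=\{C:m(A\setminus C)<\eta\}$. Thus $H(Y_A\mid Z_{\mathcal G_\eta})=0$, and

$$H(Y_A\mid Z_{\supseteq A})\le\sum_{C\in\mathcal G_\eta,\ C\not\supseteq A}H(Z_C).$$

The right side tends to zero with $\eta$, by (2.1). The other assertion is symmetric. ∎

We now compare entire levels of the two models. Write

$$Y^A_{\ge l}=(Y_C:|C\cap A|\ge l),\qquad Z^A_{>k}=(Z_C:|C\cap A|>k).$$

When $|A|=n$, the first family has $\binom nl$ minimal scopes, so adding up the errors from Theorem 3.4 would be very wasteful. Lemma 3.2 handles them together. Let

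$$p_s(j)=1-\binom{n-j}{s}\Big/\binom ns \tag{3.8}$$

be the probability that a uniformly random $s$-element subset of $A$ meets a given $j$-element subset.

**Theorem 3.6.** *Suppose that $\varepsilon(\mathcal L_1)\le\alpha$ and $\varepsilon(\mathcal L_2)\le\beta$. Let $A\subseteq I$, and let $0\le k<l$ be integers. Then*

$$H(Y^A_{\ge l}\mid Z^A_{>k})\le\frac l{l-k}\big(e\alpha+(e-1)\beta\big). \tag{3.9}$$

*If $A$ is finite, with $|A|=n\ge l$, then*

$$H(Y^A_{\ge l}\mid Z^A_{>k})\le\Phi_{n,k,l}(\alpha,\beta):=\min_{1\le s\le n-k}\frac{\alpha+p_s(k)\,\beta}{p_s(l)-p_s(k)}. \tag{3.10}$$

*Proof.* For (3.10), apply Lemma 3.2 to a uniformly random $s$-element subset of $A$, with $a=p_s(k)$ and $b=p_s(l)$. We have $a<b$ because $1\le s\le n-k$.

For (3.9) with $k=0$, take $\mathbf B=A$, $a=0$ and $b=1$. For $k\ge1$, put $\theta=(k/l)^{1/(l-k)}$, and include each element of $A$ in $\mathbf B$ independently with probability $1-\theta$. We may take $a=1-\theta^k$ and $b=1-\theta^l$, so that $b-a=\theta^k(l-k)/l$. Lemma 3.2 gives the bound

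$$\frac l{l-k}\big(\theta^{-k}\alpha+(\theta^{-k}-1)\beta\big),$$

and $\theta^{-k}=\big(1+\frac{l-k}k\big)^{k/(l-k)}\le e$. ∎

Using the theorem in both directions, we can locate the counterpart of a concept more precisely. Once the more general concepts of its own model are known, it is nearly determined by concepts of the other model with nearly the same scope.

**Corollary 3.7.** *Suppose that $\varepsilon(\mathcal L_1)\le\alpha$ and $\varepsilon(\mathcal L_2)\le\beta$. Let $|A|=n<\infty$, let $1\le r\le n$ be an integer, and put $\mathcal N=\{C:|C\triangle A|<3r\}$. Then*

$$H(Y_A\mid Z_{\mathcal N},Y^I_{>n})\le7\,\frac nr\,(\alpha+\beta). \tag{3.11}$$

*Proof.* If $|C\cap A|>n-r$ and $|C|<n+r$, then $|A\setminus C|<r$ and $|C\setminus A|<2r$, so $C\in\mathcal N$. Thus $Z^A_{>n-r}$ is a function of $Z_{\mathcal N}$ and $Z^I_{\ge n+r}$. The left side of (3.11) is therefore at most

$$H(Y_A\mid Z^A_{>n-r})+H(Z^I_{\ge n+r}\mid Y^I_{>n}).$$

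The first term is at most $(n/r)(\alpha+\beta)$, by (3.10) with $l=n$ and $s=1$. The second is at most $2e(n/r)(\alpha+\beta)$, by (3.9) with the models exchanged. Finally, $1+2e<7$. ∎

## 4. Optimality

Could some other argument improve (3.7) or (3.10)? We will construct models that attain them. The idea is to prescribe an amount of information $\mu(C)$ at each scope of the first model and $\nu(D)$ at each scope of the second, and to make $Z_D$ a generic linear function of $Y_{\supseteq D}$. The excesses are then controlled by a flow problem.

**Definition 4.1.** Let $I$ be finite, and let $\mu,\nu\colon\mathcal P^+I\to[0,\infty)$. Write $\mu[B]=\sum_{C\cap B\ne\emptyset}\mu(C)$, and similarly for $\nu$. A *$B$-flow* is a nonnegative function $g$ on the pairs $(D,C)$ with $D\subseteq C$ and $D\cap B\neq\emptyset$, such that

$$\sum_Cg(D,C)\le\nu(D),\qquad\sum_Dg(D,C)\le\mu(C). \tag{4.1}$$

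Its *size* $|g|$ is the sum of its values.

**Lemma 4.2.** *Let $I$ be finite, and suppose that we are given $\mu$, $\nu$, and a $B$-flow $g_B$ for each $B\in\mathcal P^+I$. There are a random variable model and two latent variable models, all on one finite probability space, such that*

$$\delta_{\mathcal L_1}(B)\le\mu[B]-|g_B|,\qquad\delta_{\mathcal L_2}(B)\le\nu[B]-|g_B| \tag{4.2}$$

*for all $B\in\mathcal P^+I$. Moreover, if $I\in\mathcal G$ and $\nu$ vanishes on $\mathcal G$, then for every $\mathcal F$,*

$$H(Y_{\mathcal F}\mid Z_{\mathcal G})=\sum_{C\in\mathcal F}\mu(C). \tag{4.3}$$

*Proof.* First suppose that all the data are integers. Form a matrix with $\nu(D)$ rows labelled $D$ and $\mu(C)$ columns labelled $C$. Put a separate indeterminate in each position whose labels satisfy $D\subseteq C$, and zero elsewhere. By (4.1), the flow $g_B$ yields $|g_B|$ nonzero entries in distinct rows and columns, with all row labels meeting $B$. The corresponding minor is a nonzero polynomial over every field. Over a sufficiently large finite field $\mathbb F$, we can assign values to the indeterminates so that all of these finitely many minors are nonzero. Call the resulting matrix $T$.

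Let $u$ be a uniformly random vector over $\mathbb F$, indexed by the columns. Let $Y_C$ consist of the coordinates of $u$ labelled $C$, let $Z_D$ consist of the coordinates of $Tu$ labelled $D$, and put $X_i=Z_{\cap\{i\}}$. Since $Z_D$ is a function of $Y_{\supseteq D}$, both families are latent variable models. With $L=\log|\mathbb F|\ge1$, we have

$$\chi_{\mathcal L_1}(B)=L\mu[B],\qquad\chi_{\mathcal L_2}(B)\le L\nu[B],\qquad H(X_B)\ge L|g_B|. \tag{4.4}$$

We now remove the factor $L$ and the integrality assumption. The admissible tuples $(\mu,\nu,(g_B)_B)$ form a rational polyhedral cone. Hence the given tuple is a finite sum $\sum_{j\ge1}c_jP_j$, where $c_j>0$ and the $P_j$ are integer points of the cone. Rescaling the $P_j$, we may assume that $\sum_jc_j\le1$. Carry out the construction above for each $P_j$, obtaining a factor $L_j$.

Let $E$ equal $j$ with probability $c_j/L_j$, and $0$ with the remaining probability. On $E=j\ge1$, use the $j$th construction, and on $E=0$ make all variables constant. Finally, append $E$ to $Y_I$, to $Z_I$, and to every $X_i$. Every term of the conditioned score, except the one at scope $I$, is now conditioned on $E$. So, for nonempty $B$, each of the three quantities in (4.4) equals $H(E)$ plus its average over the constructions. The terms $H(E)$ cancel in the excesses, giving (4.2).

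If $\nu$ vanishes on $\mathcal G$, the same is true in each $P_j$. If also $I\in\mathcal G$, then $Z_{\mathcal G}$ and $E$ determine each other, and $H(Y_{\mathcal F}\mid E)$ is the right side of (4.3). ∎

**Theorem 4.3.** *Let $I$ be finite, let $\mathcal G$ be upward closed, and let $A\in\mathcal G$. Fix nonnegative numbers $(\alpha_B)_{B\in\mathcal P^+A}$ and $\beta$. Among all models indexed by $I$ with $H(Y_{\supseteq A}\mid X_B)\le\alpha_B$ for all $B\in\mathcal P^+A$ and $\kappa(\mathcal L_2)\le\beta$, the maximum of $H(Y_{\supseteq A}\mid Z_{\mathcal G})$ is*

$$\min_w\Big(\sum_Bw_B\alpha_B+(|w|-1)\beta\Big), \tag{4.5}$$

*where $w$ ranges over fractional covers. Among all models with $\varepsilon(\mathcal L_1)\le\alpha$ and $\varepsilon(\mathcal L_2)\le\beta$, the maximum is $\tau\alpha+(\tau-1)\beta$, where $\tau$ is the least weight of a fractional cover.*

*Proof.* The upper bounds follow from Theorem 3.4 and (2.5). Let $h\ge0$ be the value of (4.5), so that $h+\beta=\min_w\sum_Bw_B(\alpha_B+\beta)$. By linear programming duality, there are weights $\nu(D)\ge0$ on the sets $D\subseteq A$ outside $\mathcal G$, including $\emptyset$, such that

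$$\sum_D\nu(D)=h+\beta,\qquad\sum_{D\cap B=\emptyset}\nu(D)\le\alpha_B+\beta\quad(B\in\mathcal P^+A).$$

Discard $\nu(\emptyset)$, extend $\nu$ by zero, and let $\mu$ put mass $h$ at $A$ alone.

If $B$ meets $A$, then $\mu[B]=h$ and $h-\alpha_{B\cap A}\le\nu[B]\le h+\beta$. Since $\nu$ is supported on subsets of $A$, there is a $B$-flow of size $\min(h,\nu[B])$. If $B$ misses $A$, then $\mu[B]=\nu[B]=0$, and we use the zero flow.

Lemma 4.2 gives models with $\delta_{\mathcal L_1}(B)\le\alpha_{B\cap A}$ and $\delta_{\mathcal L_2}(B)\le\beta$ in the first case, and with zero excess in the second. They satisfy $H(Y_{\supseteq A}\mid Z_{\mathcal G})=h$. By (2.5), this proves the first assertion. Taking every $\alpha_B=\alpha$ proves the second. ∎

For levels, we obtain the flows from a classical result. A finite graded poset is *normal* if the uniform distributions on any two consecutive ranks can be coupled so that the lower element always lies below the upper one. The product theorem of Harper [5] and of Hsieh and Kleitman [6] states that the product of two normal posets is normal, provided that the sizes of the ranks form a log-concave sequence in each.

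**Theorem 4.4.** *For all integers $0\le k<l\le n$ and all real $\alpha,\beta\ge0$, there are models on a finite probability space with $|I|=n$, $\varepsilon(\mathcal L_1)\le\alpha$ and $\varepsilon(\mathcal L_2)\le\beta$, such that*

$$H(Y^I_{\ge l}\mid Z^I_{>k})=\Phi_{n,k,l}(\alpha,\beta). \tag{4.6}$$

*Proof.* Put $h=\Phi_{n,k,l}(\alpha,\beta)$, and let $\mu$ spread mass $h$ uniformly over the $l$-element sets. If $k=0$, then $h=\alpha$, and Lemma 4.2 applies with $\nu$ and all flows equal to zero.

Suppose that $k\ge1$, and let $\nu$ spread mass $h+\beta$ uniformly over the $k$-element sets. For $|B|=s\ge1$,

$$\mu[B]=h\,p_s(l),\qquad\nu[B]=(h+\beta)\,p_s(k).$$

The sets meeting $B$ form the poset $\mathcal P^+B\times\mathcal P(I\setminus B)$. Each factor is normal, as one sees by adding a uniformly random new element. The rank sizes of each are binomial coefficients, hence log-concave. By the product theorem, and by composing couplings, we can couple a uniform $k$-element set $D$ meeting $B$ with a uniform $l$-element set $C$ meeting $B$ so that $D\subseteq C$. Multiplying this coupling by $\min(\mu[B],\nu[B])$ gives a $B$-flow of that size.

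It remains to bound the two differences in (4.2). First,

$$\mu[B]-\nu[B]=h\big(p_s(l)-p_s(k)\big)-\beta p_s(k)\le\alpha.$$

This follows from the definition of $h$ when $s\le n-k$, and from $p_s(l)=p_s(k)=1$ otherwise. Second, $\nu[B]-\mu[B]\le\beta p_s(k)\le\beta$. Lemma 4.2 now gives the excess bounds, and (4.3) gives (4.6). ∎

In particular, the coefficient $e$ of $\alpha$ in (3.9) cannot be lowered. For fixed $j$, we have $1-p_s(j)=(1-s/n)^j+O(1/n)$ uniformly in $s$. So, for $k\ge1$, as $n\to\infty$,

$$\Phi_{n,k,k+1}(\alpha,0)\longrightarrow\frac{\alpha}{\max_{0\le\theta\le1}\theta^k(1-\theta)}=(k+1)\Big(1+\frac1k\Big)^k\alpha. \tag{4.7}$$

## 5. Instability

For perfect condensations, Corollary 3.5 shows that $Y_{\mathcal G}$ and $Z_{\mathcal G}$ determine each other for every upward-closed $\mathcal G$. Does this statement also have a good approximate form? Lemma 3.2 gives one with an exponential constant.

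**Proposition 5.1.** *If $|I|=n$ and $\mathcal G$ is upward closed, then*

$$H(Y_{\mathcal G}\mid Z_{\mathcal G})\le\binom n{\lfloor n/2\rfloor}\big(\varepsilon(\mathcal L_1)+\varepsilon(\mathcal L_2)\big). \tag{5.1}$$

*Proof.* We may assume that $\mathcal G$ is nonempty. Let $m$ be the number of maximal subsets of $I$ outside $\mathcal G$, allowing the empty set. By Sperner's theorem, $m\le\binom n{\lfloor n/2\rfloor}$. Let $\mathbf B$ be the complement of one of them, chosen uniformly. It always meets every member of $\mathcal G$, and it misses each nonmember with probability at least $1/m$. Apply Lemma 3.2 with $\mathcal F=\mathcal G$. ∎

We will show that an exponential constant is necessary, even with a large proportion of slack. The main ingredient is a matrix of large rank whose relevant submatrices have much smaller rank. Such matrices were introduced by Razborov [9], and Pitassi and Robere [8] obtained a strongly exponential ratio. We follow the approach of [8, 10], using a pattern matrix [12] and a polynomial built from parity equations as in [4, 11]. We give a full proof because we need the additional separation in (1) below.

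**Lemma 5.2.** *For every $0<\eta<1$ there is an integer $K$ with the following property. For all sufficiently large $N$, there are a set $J$ with $|J|\le KN$, an invertible $R\times R$ matrix $T$ over $\mathbb F_3$ for some $R\ge1$, and subsets $C_x,D_y\subseteq J$ attached to its rows $x$ and columns $y$, such that:*

(1) *$|C_x|=N$ and $|C_x\cap D_y|<\eta N$ for all $x$ and $y$.*

(2) *For every $i\in J$, the submatrix with rows $\{x:i\in C_x\}$ and columns $\{y:i\notin D_y\}$ has rank at most $2^{-N}R$.*

*Proof.* Put $t=\lceil3/\eta\rceil$, $\gamma=1/(2400et)$ and $\lambda=2^{\lceil4/\gamma\rceil}$. We identify each function $\{\pm1\}^N\to\mathbb F_3$ with its unique multilinear polynomial.

*The equations.* Choose $tN$ signed monomials $\psi_j(z)$ independently. Each is a uniform sign times a product of five coordinates of $z\in\{\pm1\}^N$, drawn independently and uniformly with repetition allowed. Divide the equations $\psi_j(z)=1$ into $N$ blocks of $t$, and write $\psi_S=\prod_{j\in S}\psi_j$. We claim that, with positive probability:

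(a) $\deg\psi_S\ge|S|$ whenever $|S|\le\gamma N$;

(b) for every $z$, fewer than $\eta N$ blocks have all their equations satisfied by $z$.

If $|S|=m\ge1$ and $\deg\psi_S<m$, the $5m$ draws contain fewer than $3m$ distinct coordinates. At least $2m$ draws therefore repeat an earlier draw. For $m\le\gamma N$, the probability that this happens for some $S$ of size $m$ is at most

$$\Big(\frac{etN}m\Big)^m2^{5m}\Big(\frac{5m}N\Big)^{2m}=\Big(\frac{800etm}N\Big)^m\le3^{-m}.$$

So (a) fails with probability at most $1/2$. The random signs, and a union bound over $z$ and over sets of blocks, show that (b) fails with probability at most $2^N2^N2^{-t\eta N}\le2^{-N}$. This proves the claim. Fix equations satisfying (a) and (b).

*The polynomial.* Let $r=\lfloor\gamma N\rfloor-1$, with $N$ so large that $r\ge\gamma N/2$. Define

$$Q=\sum_{|S|\le r}\psi_S,\qquad P=z_1\cdots z_N\,Q.$$

By (a), the constant coefficient of $Q$ is $1$. Hence the coefficient of $z_1\cdots z_N$ in $P$ is $1$. Since $\psi_j^2=1$, pairing $S$ with $S\triangle\{j\}$ gives

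$$(1-\psi_j)Q=\sum_{|S|=r,\ j\notin S}\big(\psi_S-\psi_{S\cup\{j\}}\big).$$

By (a), every monomial here has degree at least $r$. Multiplication by $z_1\cdots z_N$ replaces each monomial by its complement. Thus

$$P_j=\tfrac12(1-\psi_j)P \tag{5.2}$$

has degree at most $N-r$, and it agrees with $P$ wherever equation $j$ fails.

*The matrix.* For $x=(x_{v,a})\in\{\pm1\}^{N\times\lambda}$ and $y\in\{1,\dots,\lambda\}^N$, put

$$z(x,y)=(x_{1,y_1},\dots,x_{N,y_N}),\qquad T_{xy}=P(z(x,y)).$$

As a polynomial in $x$, column $y$ has exactly one monomial of degree $N$, namely $\prod_vx_{v,y_v}$. These monomials are distinct, so the $R=\lambda^N$ columns are linearly independent.

Let $J$ consist of the pairs $(b,\xi)$, where $b$ is a block and $\xi$ assigns signs to all $x_{v,a}$ for which coordinate $v$ was drawn in that block. Then $|J|\le KN$ with $K=2^{5t\lambda}$. Let $C_x$ consist of the $N$ pairs $(b,\xi)$ for which $\xi$ agrees with $x$. Let $D_y$ consist of the pairs $(b,\xi)$ for which the values $z_v=\xi_{v,y_v}$ satisfy every equation of block $b$. Then $|C_x\cap D_y|$ counts the blocks satisfied by $z(x,y)$, so (b) gives (1).

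Fix $i=(b,\xi)$, and take a column $y$ with $i\notin D_y$. Some equation $j$ of block $b$ then fails at $z(x,y)$ for every $x$ with $i\in C_x$. On those rows, the column agrees with $P_j(z(x,y))$. This polynomial lies in the span of the monomials of degree at most $N-r$ that use at most one variable $x_{v,a}$ for each $v$. That span does not depend on $j$ or $y$, and its dimension is at most

$$2^N\lambda^{N-r}\le2^{-N}R.$$

This proves the rank bound in (2). Finally, keep only $R$ linearly independent rows. This makes $T$ invertible and preserves (1) and (2). ∎

**Theorem 5.3.** *For every $0<\eta<1$ there is $c>0$ such that the following holds for all sufficiently large $n$. There are a random variable model with $|I|=n$ on a finite probability space, two latent variable models on that space, each with jointly independent latents, and a family $\mathcal F\subseteq\mathcal P^+I$ such that:*

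(1) *$H(Y_{\mathcal F})$ is positive and at least $\frac12H(X_I)$.*

(2) *Both $\varepsilon(\mathcal L_1)$ and $\varepsilon(\mathcal L_2)$ are at most $2^{-cn}H(Y_{\mathcal F})$.*

(3) *$Y_{\mathcal F}$ is independent of $Z_{\mathcal G}$, where*

$$\mathcal G=\{D\in\mathcal P^+I:|D\cap C|\ge\eta|C|\text{ for some }C\in\mathcal F\}. \tag{5.3}$$

*Proof.* Apply Lemma 5.2 with $N=\lfloor n/(K+1)\rfloor$. Enlarge $J$ to a set $I$ of size $n$, and add all the new elements to every $D_y$. Each $D_y$ is now nonempty, and both conclusions of the lemma hold with $I$ in place of $J$.

Let $u,v\in\mathbb F_3^R$ be independent and uniform, indexed by the rows and columns of $T$ respectively. Let $Z_C$ consist of the $u_x$ with $C_x=C$ and the $v_y$ with $D_y=C$. Define $Y_C$ in the same way, with $u+Tv$ in place of $u$. Both $(u,v)$ and $(u+Tv,v)$ are uniform, so each family is jointly independent.

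Let $U_i$ and $V_i$ be the spaces of linear forms in $(u,v)$ spanned by the coordinates of $Y_{\cap\{i\}}$ and of $Z_{\cap\{i\}}$. Let $X_i$ record the values of the forms in $U_i\cap V_i$. Then both families are latent variable models for $X$. The spaces $U_i$ and $V_i$ have equal dimension, and $U_i+V_i$ is spanned by $V_i$ together with the forms

$$\sum_{y:\,i\notin D_y}T_{xy}v_y\qquad(x\text{ such that }i\in C_x).$$

By Lemma 5.2(2), $U_i\cap V_i$ therefore has codimension at most $2^{-N}R$ in each of $U_i$ and $V_i$. Using the independence of the latents,

$$\delta_{\mathcal L_1}(B)=\Big(\dim\sum_{i\in B}U_i-\dim\sum_{i\in B}(U_i\cap V_i)\Big)\log3\le n2^{-N}R\log3, \tag{5.4}$$

and the same bound holds for $\mathcal L_2$.

Let $\mathcal F$ be the family of the sets $C_x$. By Lemma 5.2(1), $\mathcal G$ contains every $C_x$ and no $D_y$. Hence $Y_{\mathcal F}$ is $u+Tv$, while $Z_{\mathcal G}$ is $u$. These are independent because $T$ is invertible, which gives (3). Also $H(Y_{\mathcal F})=R\log3$ and $H(X_I)\le2R\log3$, which gives (1). Finally, (5.4) gives (2) with $c=1/(2K+2)$ once $n$ is large. ∎

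The family (5.3) is upward closed and contains $\mathcal F$. So the best constant in (5.1), taken over all upward-closed families, is $2^{\Theta(n)}$. We have not determined the constant in the exponent.
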